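# Sampling Diverse Threads and Parse Trees with Any Stationary Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured determinantal point processes (DPPs) select diverse items from an exponentially large family, such as all threads through a document graph. Their tractability has rested on comparing items by an inner product of additive features. We show that the inner product can be replaced by any stationary kernel of those features, including Gaussian and Matérn kernels of any bandwidth. For every family generated by a decomposable dynamic program with positive weights, we sample from the $k$-DPP to within variational distance $\epsilon$. The expected number of real arithmetic operations and kernel evaluations is polynomial in $k$, the size of the program, and $\log(1/\epsilon)$, with no dependence on the spectrum of the kernel. We also approximate the normalizer, which is #P-hard to compute exactly. For products of one-dimensional stationary kernels on integer features of polynomial range, both results extend to spanning trees and planar perfect matchings.

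## 1 Introduction

Many tasks call for a handful of structured objects that are good individually and different from one another: timelines through a news archive, parses of a sentence, routes through a network. DPPs offer a probabilistic model for such sets, and structured DPPs (Kulesza and Taskar, 2010) keep the model tractable when the objects are exponentially many. Gillenwater, Kulesza, and Taskar (2012) used them to draw $k$ diverse threads from a large document graph.

This tractability has a price. Features are summed along a thread, and two threads must be compared by the inner product of their sums. The resulting kernel has finite rank and no length scale. On an explicit ground set one would often use a Gaussian kernel instead. Message passing does not survive this change, since even the sum of a Gaussian over all threads is NP-hard to approximate (Section 4.2).

We show that the DPP can nevertheless be sampled in polynomial time. The algorithm is a randomized beam search. At each state of the dynamic program it keeps a weighted list of partial structures, and it prunes that list without looking ahead.

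Pruning blindly would seem dangerous, because the value of a prefix depends on its continuation and on the other $k-1$ threads. However, under a stationary kernel, appending a common suffix moves all prefixes by the same isometry. The other threads matter only through a subspace of dimension $k-1$. A score that bounds a prefix's share of the squared distance to *every* such subspace is therefore valid for every future.

Our contributions are: (1) a polynomial-time sampler and normalizer estimate for every kernel with stationary increments, over every decomposable circuit with additive features; (2) an extension, for product kernels on bounded integer features, to families such as spanning trees that are counted by determinants; (3) near-optimal Nyström landmarks for the exponentially large kernel matrices in (1); and (4) hardness results showing that natural relaxations of our assumptions fail. The results are theoretical, and the polynomials have high degree.

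## 2 Related Work

Kulesza and Taskar (2010) gave exact inference for the linear kernel, at a cost quadratic in the feature dimension. Gillenwater et al. (2012) reduced that dimension by random projection and bounded the resulting variational distance. Dupuy and Bach (2018) also handle exponentially large ground sets, using explicit features whose second moments are available in closed form.

For nonlinear kernels, Affandi, Fox, and Taskar (2013) use low-rank approximations and Gibbs sampling, assuming that certain integrals of the kernel can be computed. Oveis Gharan and Rezaei (2018) prove that the Gibbs sampler mixes in polynomial time, given an oracle for its conditional distributions. Implementing that oracle by rejection is efficient only when the spectrum does not decay too quickly.

Prada-Corral et al. (2026) run a $k$-DPP on an importance-weighted pool of independent proposals. They allow arbitrary language models and embeddings, which we do not, but their error bound depends on how well the proposal covers the DPP's marginals. That coverage can be exponentially poor. For example, take $T$ fair coins, let the feature be the number of heads, and use a Gaussian kernel with $k=T+1$. Every valid sample contains the all-heads sequence, which the coins produce with probability $2^{-T}$.

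Determinantal beam search (Meister et al., 2021) prunes by subdeterminants, without a guarantee relative to the DPP over complete structures. We know of no earlier polynomial-time sampler for the Gaussian kernel on summed features, even for threads.

Our analysis borrows several tools. Lemma 1 is a version of the sensitivity bounds for subspace fitting (Varadarajan and Xiao, 2012), using the ridge leverage scores of Cohen, Musco, and Musco (2017). Sparsifying an explicit ground set by its marginals, and controlling the error through log-concavity, comes from intermediate sampling (Dereziński et al., 2019; Anari and Dereziński, 2020; Anari et al., 2022). Our Markov chain is a form of particle Gibbs (Andrieu et al., 2010), analyzed by minorization as in Lindsten et al. (2015). Keeping a sample at each state of an automaton recalls Arenas et al. (2021). The new step is Lemma 2, which bounds marginals in the global DPP by scores computed at a single state.

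## 3 Framework

We describe a dynamic program by a *circuit*: a rooted directed acyclic graph with $s$ gates, all reachable from the root. Each leaf carries a positive weight and a feature in an abelian group $\mathbb G$, such as $\mathbb R^D$. Each other gate is a *sum* or a *product* of two distinct children. We assume the circuit is *decomposable*, meaning that no gate is reachable from both children of a product.

A *derivation* at a gate is formed by starting there and following one child of each sum and both children of each product. By decomposability, it visits no gate twice. Its weight $w$ is the product of the weights of its leaves, and its feature $\phi$ is the sum of their features.

The ground set $\mathcal Y$ consists of the derivations at the root. We write $h$ for the largest number of gates in a derivation, so $h\le s$. The *pieces* of $y$ are its subderivations, one at each gate that it visits, including $y$ itself. For $Y\subseteq\mathcal Y$, let $\mathcal A(Y)$ be the set of pieces of members of $Y$, and let $N_a(Y)$ count the members that have $a$ as a piece.

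For threads of length $T$ in a graph with $n\ge 2$ documents and edge set $E$, let gate $(t,v)$ generate the threads of length $t$ that end at $v$. Gate $(1,v)$ is a leaf. For $t>1$, gate $(t,v)$ is a balanced sum, over edges $(u,v)$, of the product of $(t-1,u)$ with a fresh leaf representing that step. The root sums the gates $(T,v)$. This gives

$$s=O(T(n+|E|)),\qquad h=O(T\log n).\tag{1}$$

The weight $w$ plays the role of squared quality in Gillenwater et al. (2012). Parse charts, hidden Markov models, and junction trees of bounded width also give decomposable circuits of polynomial size.

We count exact arithmetic operations and random draws. An addition in $\mathbb G$ or a kernel evaluation counts as one operation. As is customary for DPP samplers, an $\ell\times\ell$ eigendecomposition counts as $O(\ell^3)$ operations.

## 4 Determinantal point processes

Let $K(x,x')=\langle\psi(x),\psi(x')\rangle$ be a positive semidefinite kernel on $\mathbb G$. Here $\psi$ maps into a real or complex Hilbert space of any dimension, and inner products are conjugate-linear in the first argument. The algorithm sees only values of $K$.

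Write $\psi_y=\psi(\phi(y))$, let $K_Y$ be the Gram matrix of $(\psi_y)_{y\in Y}$, and put $w(Y)=\prod_{y\in Y}w(y)$. The $k$-DPP (Kulesza and Taskar, 2011) is the distribution on $k$-element subsets of $\mathcal Y$ given by

$$\mathcal P^k(Y)=\frac{w(Y)\det K_Y}{Z},\qquad Z=\sum_{|Y|=k}w(Y)\det K_Y .\tag{2}$$

We assume throughout that $Z>0$.

We use two standard facts. First, for $|A|=k-1$ and $y\notin A$,

$$\det K_{A\cup\{y\}}=\det K_A\cdot r_A(y),\qquad r_A(y)=\operatorname{dist}^2\big(\psi_y,\operatorname{span}\{\psi_{y'}:y'\in A\}\big).\tag{3}$$

Second, $Z=e_k\big(\sum_y w(y)\psi_y\psi_y^*\big)$, where $e_k$ is the $k$th elementary symmetric polynomial of the eigenvalues. The function $e_k^{1/k}$ is concave on positive semidefinite matrices (Marcus and Lopes, 1957). Hence $\log Z$ is a concave function of the weights $(w(y))_{y\in\mathcal Y}$.

### 4.1 Stationary increments

We say that $K$ has *stationary increments* if, for all $x_1,\dots,x_\ell,z\in\mathbb G$,

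$$\Big\|\sum_a\alpha_a\psi(x_a+z)\Big\|=\Big\|\sum_a\alpha_a\psi(x_a)\Big\|\quad\text{whenever}\quad\sum_a\alpha_a=0.\tag{4}$$

By polarization, shifts then also preserve inner products between such zero-sum combinations. For a real kernel, (4) says exactly that the distance $\|\psi(x)-\psi(x')\|$ depends only on $x-x'$.

The class contains every stationary kernel $K(x,x')=f(x-x')$. It also contains the linear kernel of earlier work, and it is closed under sums.

### 4.2 The obstacle to message passing

Existing structured samplers compute sums of similarities over all of $\mathcal Y$. For the Gaussian kernel such sums are intractable. Given a subset-sum instance $a_1,\dots,a_d,b$, consider

$$\sum_{y\in\{0,1\}^d}\exp\big(-d^2(\langle a,y\rangle-b)^2\big).$$

This is at least $1$ if the instance has a solution, and at most $2^de^{-d^2}$ otherwise. Our algorithm never estimates a sum of this kind.

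## 5 Random pruning

**Scores.** Consider a list of points $x_a\in\mathbb G$ with weights $u_a>0$. Put

$$U=\sum_a u_a,\qquad \bar\psi=\frac1U\sum_a u_a\psi(x_a),\qquad v_a=\psi(x_a)-\bar\psi .$$

The matrix $B_{ab}=\sqrt{u_au_b}\,\langle v_a,v_b\rangle$ can be computed from kernel values. Let $\tau$ be the sum of its eigenvalues other than the $k-1$ largest. Writing $+$ for the pseudoinverse, define

$$\rho_a=\big[B(B+\tau I)^+\big]_{aa},\qquad \sigma_a=\frac{u_a}{U}+2\rho_a .\tag{5}$$

**A pass.** Fix a beam width $m$. Visit the gates, children before parents, and build a weighted list of derivations at each one.

1. Form the *candidates*. At a leaf there is one, with the leaf's weight. At a sum, take the entries of both children's lists. At a product, take all pairs of entries and multiply their weights.
2. Compute the scores (5) from the candidates' features and their current weights $u_a$.
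3. Keep each candidate independently with probability $p_a=\min\{1,\,m\sigma_a/(2k+1)\}$. If it is kept, give it weight $u_a/p_a$.

The weighted list at the root defines an ordinary $k$-DPP $\hat{\mathcal P}$ with kernel $K$ and normalizer $\hat Z$. If $\hat Z=0$, the pass fails. Otherwise it outputs $\hat Y\sim\hat{\mathcal P}$.

When several members of a set share a piece, that piece's reweighting is counted more than once. For a set $Y$ in the root list, we correct for this with

$$R(Y)=\prod_{a\in\mathcal A(Y)}p_a^{\,N_a(Y)-1}\le1 .\tag{6}$$

Our estimate of the normalizer is $\tilde Z=\hat Z\,R(\hat Y)$, or $0$ if the pass fails.

**A Markov chain.** A pass *forced by* $W\subseteq\mathcal Y$ is the same, except that every piece in $\mathcal A(W)$ is kept with certainty. Its weight is still divided by $p_a$. From a state $Y$ with $\mathcal P^k(Y)>0$, the chain runs a pass forced by $Y$ and draws $Y'\sim\hat{\mathcal P}$. It moves to $Y'$ with probability $\min\{1,R(Y')/R(Y)\}$.

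**Theorem 1.** *Let $K$ have stationary increments. Let $\mathcal Y$ be generated by a decomposable circuit with $s$ gates, whose derivations have at most $h$ gates, and suppose $Z>0$.*

*(a) If $0<\epsilon\le 1$ and $m\ge3k^3h/\epsilon$, one pass satisfies*

$$\Pr[\hat Y=Y]\ \ge\ e^{-\epsilon}\,\mathcal P^k(Y)\quad\text{for every }Y .$$

*(b) For the same $m$, we have $\mathbb E\tilde Z=Z$ and $\mathbb E\,|\tilde Z/Z-1|\le\sqrt{2\epsilon}$.*

*(c) If $m=9k^3h$, the chain is reversible with respect to $\mathcal P^k$. From any initial state of positive probability, its law $\mathcal P_t$ after $t$ steps satisfies*

$$\mathcal P_t\ \ge\ (1-2^{-t})\,\mathcal P^k,\qquad\text{and hence}\qquad\|\mathcal P_t-\mathcal P^k\|_1\le2^{1-t}.$$

*A pass or a step takes $O(sm^6)$ expected operations. This improves to $O(sm^3)$ if every product gate has a leaf as a child.*

By part (a), a constant expected number of passes supplies an initial state for the chain. For threads, (1) then gives variational distance $\epsilon$ in

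$$O\big(T(n+|E|)\,(k^3T\log n)^3\log(2/\epsilon)\big)$$

expected operations, which is nearly linear in the size of the graph. By part (b) and Markov's inequality, $m=O(k^3h/\eta^2)$ gives $Z$ to relative error $\eta$ with probability at least $3/4$. None of these bounds involves the bandwidth, the spectrum, or the range of the weights.

To prove Theorem 1, we first show that one set of scores controls all shifts and all subspaces at once.

**Lemma 1.** *We have $\sum_a\sigma_a\le2k+1$. For every $z\in\mathbb G$ and every subspace $\Gamma$ of dimension at most $k-1$,*

$$u_a\operatorname{dist}^2(\psi(x_a+z),\Gamma)\ \le\ \sigma_a\sum_b u_b\operatorname{dist}^2(\psi(x_b+z),\Gamma).$$

*Proof.* The sum $\sum_a\rho_a$ equals $\sum\lambda/(\lambda+\tau)$, taken over the positive eigenvalues of $B$. The $k-1$ largest contribute at most one each, and the rest contribute at most one in total. This proves the first claim.

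Each $v_a$ is a zero-sum combination of the vectors $\psi(x_b)$. By (4), shifting all points by $z$ changes neither $B$ nor the scores. We may therefore assume $z=0$.

Let $Q$ be the orthogonal projection onto $\Gamma^\perp$, and let $C=\sum_bu_bv_bv_b^*$. The operator $C$ has the same nonzero eigenvalues as $B$, and $\rho_a=u_av_a^*(C+\tau I)^+v_a$. Put $t=\operatorname{tr}(QC)$. Since $\dim\Gamma\le k-1$, Ky Fan's principle gives $t\ge\tau$. Since $v_a$ lies in the range of $C$,

$$u_a\|Qv_a\|^2\le\|Q(C+\tau I)Q\|\,\rho_a\le(t+\tau)\rho_a\le2t\rho_a .$$

The triangle and Cauchy–Schwarz inequalities now give

$$\sqrt{u_a}\,\|Q\psi(x_a)\|\le\sqrt{u_a/U}\cdot\sqrt U\,\|Q\bar\psi\|+\sqrt{2\rho_a}\cdot\sqrt t\le\sqrt{\sigma_a}\,\sqrt{U\|Q\bar\psi\|^2+t}.$$

Finally, $\sum_bu_bv_b=0$ implies $\sum_bu_b\|Q\psi(x_b)\|^2=U\|Q\bar\psi\|^2+t$. □

We next view a pass as a sequence of changes to the weights on all of $\mathcal Y$. Number the gates $g_1,\dots,g_s$ in the order visited. For a derivation $a$ at any gate, set $\xi_a=1/p_a$ if it is kept and $\xi_a=0$ otherwise. Define

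$$w_j(y)=w(y)\prod_{\substack{a\text{ a piece of }y\\ \text{at one of }g_1,\dots,g_j}}\xi_a ,\tag{7}$$

and let $Z_j$ be the normalizer (2) for the weights $w_j$.

By induction over the gates, the weight $u_a$ of a candidate is $w(a)$ times the product of $\xi$ over its proper pieces. For a derivation that is not a candidate, this product is zero. In particular, $w_s$ gives the weights of the root list, so $Z_0=Z$ and $Z_s=\hat Z$.

**Lemma 2.** *Fix the lists at $g_1,\dots,g_{j-1}$, and suppose $Z_{j-1}>0$. For a candidate $a$ at $g_j$, let $\pi_a$ be the expectation of $N_a(Y)$ under the $k$-DPP with weights $w_{j-1}$. Then $\pi_a\le k\sigma_a$.*

*Proof.* Every $y\in\mathcal Y$ that visits $g_j$ can be written uniquely as $c[b]$, where $b$ is its piece at $g_j$ and the *context* $c$ is the remainder. Any context can be combined with any derivation at $g_j$. Moreover, $\phi(c[b])=\phi(b)+z_c$ for a shift $z_c$ that depends only on $c$.

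The pieces of $c[b]$ that contain $b$ lie at $g_j$ or at later gates. So each factor in the product (7) for $w_{j-1}$ comes either from a proper piece of $b$ or from a piece lying entirely in $c$. It follows that there are numbers $\gamma_c\ge0$ with

$$w_{j-1}(c[b])=\gamma_c\,u_b$$

for every candidate $b$. The weight is zero when $b$ is not a candidate.

Use (3), noting that $r_A(y)=0$ for $y\in A$. Then apply Lemma 1 to each pair $(A,c)$, with shift $z_c$ and with $\Gamma$ the span associated with $A$:

$$\begin{aligned}
Z_{j-1}\pi_a&=\sum_{|A|=k-1}w_{j-1}(A)\det K_A\sum_c\gamma_c\,u_a\,r_A(c[a])\\
&\le\sigma_a\sum_{|A|=k-1}w_{j-1}(A)\det K_A\sum_c\gamma_c\sum_bu_b\,r_A(c[b])\\
&=\sigma_a\,Z_{j-1}\sum_b\pi_b .
\end{aligned}\tag{8}$$

The last sum is the expected number of members of $Y$ that visit $g_j$, which is at most $k$. □

Write $\Pr_W$ and $\mathbb E_W$ for a pass forced by $W$, and put $\delta=3k^2/m$. The following lemma shows that forcing cannot inflate the normalizer by much.

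**Lemma 3.** *Suppose $W$ contains a $k$-element set of positive probability. Then a pass forced by $W$ has $\hat Z>0$, and*

$$\mathbb E_W\log(\hat Z/Z)\le\delta\,|\mathcal A(W)|,\qquad \mathbb E_W[Z/\hat Z]\ge e^{-\delta|\mathcal A(W)|}.$$

*Proof.* The set $\mathcal A(W)$ is closed under taking pieces, so all of its members become candidates and are kept. Thus $w_j\ge w$ on $W$, and every $Z_j$ is positive.

Condition on the lists before $g_j$. The weights $w_j$ are affine in the multipliers $\xi_a$ of the candidates at $g_j$, so $\log Z_j$ is concave in these multipliers. When they all equal one, $Z_j=Z_{j-1}$ and $\partial\log Z_j/\partial\xi_a=\pi_a$. Concavity therefore gives

$$\log Z_j-\log Z_{j-1}\le\sum_a\pi_a(\xi_a-1).$$

An unforced candidate contributes zero in expectation. A forced candidate contributes $\pi_a(1/p_a-1)$. This is zero if $p_a=1$, and otherwise Lemma 2 bounds it by

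$$k\sigma_a\cdot\frac{2k+1}{m\sigma_a}\le\delta .$$

Summing over the gates proves the first inequality. The second follows from Jensen's inequality. □

*Proof (of Theorem 1).* Let $\mathcal S$ denote the collection of all lists produced by a pass. Each $p_a$ is determined by earlier lists, so

$$\Pr\nolimits_W[\mathcal S]=\Pr[\mathcal S]\prod_{a\in\mathcal A(W)}\xi_a .\tag{9}$$

Also, (7) gives $w_s(Y)=w(Y)\prod_{a\in\mathcal A(Y)}\xi_a^{N_a(Y)}$. Combining this with (6),

$$\hat Z\,\hat{\mathcal P}(Y)\,R(Y)=Z\,\mathcal P^k(Y)\prod_{a\in\mathcal A(Y)}\xi_a .\tag{10}$$

Here the left side is read as zero if $\hat Z=0$ or if $Y$ is not contained in the root list.

*(a)* Suppose $\mathcal P^k(Y)>0$. We have $R\le1$ and $|\mathcal A(Y)|\le kh$. Equations (9) and (10) and Lemma 3 give

$$\Pr[\hat Y=Y]\ge\mathbb E\big[\hat{\mathcal P}(Y)R(Y)\big]=\mathcal P^k(Y)\,\mathbb E_Y[Z/\hat Z]\ge e^{-\delta kh}\,\mathcal P^k(Y),$$

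and $\delta kh\le\epsilon$.

*(b)* Consider the probability measure $\mathbb Q(\mathcal S,Y)=\mathcal P^k(Y)\Pr_Y[\mathcal S]$. By (9) and (10), its density with respect to the law of $(\mathcal S,\hat Y)$ is $\tilde Z/Z$. Hence $\mathbb E\tilde Z=Z$. The Kullback–Leibler divergence of $\mathbb Q$ from that law is

$$\mathbb E_{\mathbb Q}\log(\tilde Z/Z)\le\sum_Y\mathcal P^k(Y)\,\mathbb E_Y\log(\hat Z/Z)\le\epsilon .$$

Pinsker's inequality gives $\mathbb E|\tilde Z/Z-1|\le\sqrt{2\epsilon}$.

*(c)* Let $\mathcal T$ be the transition matrix on sets of positive probability. For $Y\ne Y'$, (9) and (10) give

$$\mathcal P^k(Y)\,\mathcal T(Y,Y')=\sum_{\mathcal S}\Pr[\mathcal S]\,\frac{\hat Z}{Z}\,\hat{\mathcal P}(Y)\,\hat{\mathcal P}(Y')\min\{R(Y),R(Y')\}.$$

This is symmetric in $Y$ and $Y'$, so the chain is reversible.

For any $Y$ and $Y'$, a proposal of $Y'$ is accepted with probability at least $R(Y')$. In a pass forced by $Y$, we have $\xi_a\ge1$ for all $a\in\mathcal A(Y)$. Therefore

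$$\begin{aligned}
\mathcal T(Y,Y')&\ge\mathbb E_Y\big[\hat{\mathcal P}(Y')R(Y')\big]\\
&\ge\mathcal P^k(Y')\ \mathbb E_Y\Big[\frac Z{\hat Z}\prod_{a\in\mathcal A(Y')\setminus\mathcal A(Y)}\xi_a\Big]\\
&=\mathcal P^k(Y')\ \mathbb E_{Y\cup Y'}[Z/\hat Z]\\
&\ge e^{-2\delta kh}\,\mathcal P^k(Y').
\end{aligned}$$

For $m=9k^3h$ the last factor is $e^{-2/3}>1/2$. Let $\Pi$ be the matrix whose rows all equal $\mathcal P^k$. Then $\mathcal T=\frac12\Pi+\frac12\mathcal T'$, where $\mathcal T'$ is stochastic and preserves $\mathcal P^k$. It follows that $\mathcal T^t=(1-2^{-t})\Pi+2^{-t}(\mathcal T')^t$, which proves the claim.

*Running time.* Given the earlier lists, a list has at most $k$ forced entries. By Lemma 1, the number of other entries is a sum of independent indicators with mean at most $m$. The third and sixth moments of its length are thus $O(m^3)$ and $O(m^6)$.

Scoring is cubic in the number of candidates. At a sum gate, or at a product with a leaf, that number is at most the total length of the two children's lists. At a general product it is the product of the two lengths, and Cauchy–Schwarz bounds its expected cube by $O(m^6)$. Derivations are stored by pointers, together with their features. Computing $\hat Z$, sampling from $\hat{\mathcal P}$ (Kulesza and Taskar, 2011), and evaluating $R$ take a further $O(m^3)$ expected operations. □

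## 6 Applications

### 6.1 Spanning trees and matchings

Some important families, including the non-projective dependency trees of a sentence, are counted by determinants rather than by dynamic programs. Theorem 1 reaches them when applied to the *frequencies* of the kernel.

In this subsection, let $\mathcal Y\subseteq\{0,1\}^d$ carry positive weights, and let

$$F(z)=\sum_{y\in\mathcal Y}w(y)\prod_l z_l^{y_l}.$$

For edge-weighted spanning trees and arborescences, $F$ is a determinant by the matrix-tree theorem. For perfect matchings of a planar graph, it is a Pfaffian.

**Theorem 2.** *Let $\phi(y)=\sum_ly_l\phi_l$, where $\phi_l\in\mathbb Z^D$ and $\sum_l|\phi_{lj}|\le M$ for every coordinate $j$. Let $K(x,x')=\prod_{j=1}^Df_j(x_j-x'_j)$, where each factor is a positive semidefinite kernel on $\mathbb Z$, and suppose $Z>0$.*

*Then $\mathcal P^k$ can be sampled to within $L_1$ distance $\epsilon$ using an expected number of operations and complex evaluations of $F$ that is polynomial in $d,D,M,k$, and $\log(1/\epsilon)$. With $1/\eta$ in place of $\log(1/\epsilon)$, we can also estimate $Z$ to relative error $\eta$ with probability at least $3/4$.*

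For example, this covers the Gaussian kernel on edge indicators or on counts of labeled arcs.

*Proof.* By Carathéodory's theorem on Toeplitz matrices, each $f_j$ has a representation

$$f_j(t)=\sum_\theta \nu_j(\theta)\,e^{\mathrm i\theta t}\qquad(|t|\le M)$$

with at most $M+1$ positive weights $\nu_j(\theta)$. To compute it, find vectors $q_0,\dots,q_M$ with $\langle q_b,q_a\rangle=f_j(a-b)$. Extend the isometry $q_a\mapsto q_{a+1}$ to a unitary map of their span, and diagonalize that map.

Let $\nu=\nu_1\otimes\dots\otimes\nu_D$. This measure on frequencies $\theta\in\mathbb R^D$ is generated by a decomposable circuit of size $O(D(M+1))$, namely a product of $D$ sums. Define a matrix

$$X_{y\theta}=\sqrt{w(y)\nu(\theta)}\;e^{\mathrm i\langle\theta,\phi(y)\rangle}.$$

Then $\det(XX^*)_Y=w(Y)\det K_Y$. Consider the joint distribution on pairs of $k$-element sets $(Y,\Theta)$ that is proportional to $|\det X_{Y,\Theta}|^2$. By Cauchy–Binet, its normalizer is $Z$ and its $Y$-marginal is $\mathcal P^k$. Its $\Theta$-marginal is proportional to $\det(X^*X)_\Theta$, which is the $k$-DPP with weights $\nu$ and kernel

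$$K'(\theta,\theta')=\sum_yw(y)\,e^{\mathrm i\langle\theta'-\theta,\phi(y)\rangle}=F\Big(\big(e^{\mathrm i\langle\theta'-\theta,\phi_l\rangle}\big)_{l\le d}\Big).$$

This kernel is stationary, and each of its values costs one evaluation of $F$. Theorem 1 therefore estimates $Z$ and samples $\Theta$ to within distance $\epsilon$.

It remains to sample $Y$ given $\Theta$, which we do exactly. This conditional law is the projection DPP onto the span of the $k$ columns indexed by $\Theta$. Their Gram matrix is known from $K'$. By the chain rule for projection DPPs (Hough et al., 2006), we draw $k$ items in turn. Each is drawn with probability proportional to $X_{y,\Theta}HX_{y,\Theta}^*$, where $H$ is a positive semidefinite $k\times k$ matrix computed from the Gram matrix and the earlier items.

We draw each item one bit at a time. For this we need the total mass of the $y$ that equal $1$ on a set $I$ and $0$ on a set $J$. That mass is a linear combination of $k^2$ sums like $K'$, restricted to such $y$. To restrict a sum, set $z_l=0$ for $l\in J$, multiply $z_l$ by a variable $t$ for $l\in I$, and extract the coefficient of $t^{|I|}$ by interpolation. This takes $|I|+1$ evaluations of $F$. □

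### 6.2 Cosine similarity and low-rank approximation

The DPP kernel of Gillenwater et al. (2012) is defined using unit feature vectors, whereas message passing handles unnormalized sums. Normalization does not factor over documents, but pruning tolerates such factors.

**Corollary 1.** *Theorem 1 remains valid if $w(y)$ is multiplied by any function $\beta(y)\in[1,\kappa]$ that can be evaluated, provided that $m$ is multiplied by $\kappa$.*

*Proof.* Apply $\beta$ only to the root list, and include it in every $w_j$. In (8), bound $\beta(c[a])$ by $\kappa$ before using Lemma 1, and reinsert $\beta(c[b])\ge1$ afterward. This gives $\pi_a\le\kappa k\sigma_a$. The rest of the proof is unchanged, with $\delta=3\kappa k^2/m$. □

If documents have nonnegative unit feature vectors, then $T\le\|\phi(y)\|^2\le T^2$. Taking the linear kernel and $\beta(y)=T^2/\|\phi(y)\|^2$ gives exactly the $k$-DPP for cosine similarity, with $\kappa=T$.

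A second consequence concerns the matrix $L_{yy'}=\sqrt{w(y)w(y')}\,K(\phi(y),\phi(y'))$, which has $|\mathcal Y|$ rows and eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. General methods for choosing Nyström landmarks take time at least linear in the number of rows (e.g., Musco and Musco, 2017). Here the cost is polynomial in the size of the circuit.

**Corollary 2.** *In the setting of Theorem 1, fix an integer $r\ge 1$ and $0<\eta\le1$, and take $k=r-1+\lceil r/\eta\rceil$. After $t$ steps of the chain, its state $Y$ satisfies*

$$\mathbb E\operatorname{tr}\big(L-L_{\cdot Y}L_Y^{-1}L_{Y\cdot}\big)\le(1+\eta)\sum_{i>r}\lambda_i+2^{-t}\operatorname{tr}L .$$

*Proof.* Guruswami and Sinop (2012) show that, for $Y\sim\mathcal P^k$ and $k\ge r$, this expectation is at most $\frac{k+1}{k+1-r}\sum_{i>r}\lambda_i$. For our $k$, the factor is at most $1+\eta$. By Theorem 1(c), $\mathcal P_t$ is a mixture of $\mathcal P^k$ with a remainder of mass $2^{-t}$. The error never exceeds $\operatorname{tr}L$. □

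### 6.3 Analysis

Three simple reductions mark the limits of these results. Inputs here are written in binary.

**Proposition 1.**

*(a) Computing $Z$ exactly for a decomposable circuit is #P-hard, even for $k=2$ and the stationary kernel $\mathbf 1[x=x']$ on $\mathbb Z$.*

*(b) Unless $\mathrm{RP}=\mathrm{NP}$, no polynomial-time sampler achieves $L_1$ distance $1/2$ for cosine similarity with signed features, even for a decomposable circuit with $k=2$ and $D=2$.*

*(c) The same hardness holds, with $k$ part of the input, for a stationary kernel on a family whose individual members can be sampled exactly in expected polynomial time.*

*Proof.* For (a) and (b), take a subset-sum instance with positive integers $a_1,\dots,a_d,b$. Let $\mathcal Y=\{0,1\}^d$ with unit weights.

(a) With $\phi(y)=\langle a,y\rangle$, the normalizer counts pairs of subsets with different sums. Adding one more structure with feature $b$ increases it by $2^d$ minus the number of solutions.

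(b) Let $\phi(y)=(1,\,2^{d+2}(\langle a,y\rangle-b))$. The weight of a pair is the squared sine of the angle between its features. Every non-solution lies within angle $2^{-d-2}$ of the vertical axis, so pairs of non-solutions have total weight at most $1/8$. A solution paired with a non-solution has weight at least $1/2$, and a non-solution always exists. So if the instance is solvable, an exact sample contains a solution with probability at least $4/5$, and an approximate sample does so with probability above $1/2$.

(c) Let $\mathcal Y$ be the independent sets of an $n$-vertex graph, with $w(y)=n^{-|y|}$, $\phi(y)=|y|$, and kernel $\mathbf 1[x=x']$. To sample one member, include each vertex with probability $1/(n+1)$ and reject unless the result is independent. This succeeds with probability at least $1/e$. When $k$ is one more than the independence number, every set of positive probability contains a maximum independent set. Running a sampler with a time limit for each $k\le n+1$ would therefore find one. □

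Thus the normalizer can only be approximated, and the condition on the kernel cannot simply be dropped. Nor can the circuit in Theorem 1 be replaced by a black-box sampler for single structures.

## 7 Conclusion

We showed that structured $k$-DPPs remain tractable when the inner product of additive features is replaced by any kernel with stationary increments. A beam of width $O(k^3h)$, pruned by local scores, yields a Markov chain whose error bound halves at every step. Applying the same result to frequencies covers spanning trees and planar matchings, for product kernels on bounded integer features.

We have not optimized the exponents or studied finite-precision stability. For the linear kernel, random projection still has a better dependence on $k$ and $T$. It remains open how narrow the beam can be, and whether spanning trees can be handled for every stationary kernel.

## References

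R. H. Affandi, E. Fox, and B. Taskar. 2013. Approximate Inference in Continuous Determinantal Point Processes. In *Proc. NIPS*.

N. Anari and M. Dereziński. 2020. Isotropy and Log-Concave Polynomials: Accelerated Sampling and High-Precision Counting of Matroid Bases. In *Proc. FOCS*.

N. Anari, M. Dereziński, T.-D. Vuong, and E. Yang. 2022. Domain Sparsification of Discrete Distributions using Entropic Independence. In *Proc. ITCS*.

C. Andrieu, A. Doucet, and R. Holenstein. 2010. Particle Markov Chain Monte Carlo Methods. *Journal of the Royal Statistical Society B*, 72(3).

M. Arenas, L. A. Croquevielle, R. Jayaram, and C. Riveros. 2021. #NFA Admits an FPRAS: Efficient Enumeration, Counting, and Uniform Generation for Logspace Classes. *Journal of the ACM*, 68(6).

M. B. Cohen, C. Musco, and C. Musco. 2017. Input Sparsity Time Low-Rank Approximation via Ridge Leverage Score Sampling. In *Proc. SODA*.

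M. Dereziński, D. Calandriello, and M. Valko. 2019. Exact Sampling of Determinantal Point Processes with Sublinear Time Preprocessing. In *Proc. NeurIPS*.

C. Dupuy and F. Bach. 2018. Learning Determinantal Point Processes in Sublinear Time. In *Proc. AISTATS*.

J. Gillenwater, A. Kulesza, and B. Taskar. 2012. Discovering Diverse and Salient Threads in Document Collections. In *Proc. EMNLP-CoNLL*.

V. Guruswami and A. K. Sinop. 2012. Optimal Column-Based Low-Rank Matrix Reconstruction. In *Proc. SODA*.

J. B. Hough, M. Krishnapur, Y. Peres, and B. Virág. 2006. Determinantal Processes and Independence. *Probability Surveys*, 3.

A. Kulesza and B. Taskar. 2010. Structured Determinantal Point Processes. In *Proc. NIPS*.

A. Kulesza and B. Taskar. 2011. k-DPPs: Fixed-Size Determinantal Point Processes. In *Proc. ICML*.

F. Lindsten, R. Douc, and E. Moulines. 2015. Uniform Ergodicity of the Particle Gibbs Sampler. *Scandinavian Journal of Statistics*, 42(3).

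M. Marcus and L. Lopes. 1957. Inequalities for Symmetric Functions and Hermitian Matrices. *Canadian Journal of Mathematics*, 9.

C. Meister, M. Forster, and R. Cotterell. 2021. Determinantal Beam Search. In *Proc. ACL*.

C. Musco and C. Musco. 2017. Recursive Sampling for the Nyström Method. In *Proc. NIPS*.

S. Oveis Gharan and A. Rezaei. 2018. A Polynomial Time MCMC Method for Sampling from Continuous DPPs. arXiv:1810.08867.

M. Prada-Corral, Y. Emara, T. J. O'Donnell, R. Cotterell, and T. Vieira. 2026. A Model of Diverse Sampling from Language Models. arXiv:2611.25003.

K. Varadarajan and X. Xiao. 2012. On the Sensitivity of Shape Fitting Problems. In *Proc. FSTTCS*.
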